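# Lower Bounds on the Number of Linear Geometric Constraints That Close the Duality Gap in Quadratically Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider quadratic programming problems with $n$ variables and $m$ quadratic constraints. We ask how many linear forms must be placed in a geometric constraint in order to remove the duality gap, when the forms are chosen once and their values are treated as parameters. For equality constraints, assume that some Lagrangian is strictly convex and that the constraint gradients are independent at the optimal solutions. Then two forms suffice if $m=2$. We construct problems satisfying the same assumptions that require $\Omega(\sqrt n)$ forms for $m=3$, and $\Omega(n^{1-1/(m-2)})$ forms for each fixed $m\ge4$. These bounds extend to intersections of $m$ ellipsoids and to every closed convex constraint cone whose polar has dimension at least $m$. For simultaneously diagonalizable problems with three equality constraints, the standard convex relaxation may remain inexact until all of its $n$ relaxed equalities are restored. With 32 equality constraints, such problems may require arbitrarily many linear forms of any kind.

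**Keywords** Duality gap · Geometric constraints · Second-order conditions · Quadratic optimization

**Mathematics Subject Classification** 90C20 · 90C26 · 90C46

## 1 Introduction

We study the Lagrangian duality gap of quadratic programming problems with few quadratic constraints. Flores-Bazán and Mastroeni [9] treat such problems with cone constraints and with a geometric constraint $x\in C$, which is not dualized. When $C=\{x:Hx=d\}$, they characterize optimality together with strong duality by the Karush–Kuhn–Tucker (KKT) conditions and positive semidefiniteness of the Hessian of the Lagrangian on $\operatorname{Ker}H$ ([9, Corollary 3.12]; see also [10, 16]). For simultaneously diagonalizable problems they extend results of [11] on the exactness of a convex relaxation (see also [4]).

A problem with a duality gap can always be brought within this framework. One chooses a matrix $H$, forms the dual on each set $\{x:Hx=d\}$, and minimizes the dual values over $d$. Let $\kappa$ be the least rank of a matrix $H$ for which this gives the optimal value. Then $0\le\kappa\le n$, and $\kappa=0$ means that the gap is zero. Our question is whether $\kappa$ can be bounded in terms of the number $m$ of constraints.

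There are reasons to expect such a bound. With one constraint there is no gap under mild assumptions [12]. With two constraints, the negative eigenvalues of the Hessian and the occurrence of a gap are analysed in [1, 13]. At an optimal solution with independent constraint gradients, the Hessian is positive semidefinite on a subspace of codimension $m$. For separable problems, the Shapley–Folkman lemma confines the failure of a suitable relaxed solution to at most $m+1$ variables [3]. Problems with fixed $m$ and an ellipsoidal constraint are solvable to any accuracy in polynomial time [5], and branching on linear forms works well on two-trust-region problems [2].

We show that no such bound exists once $m\ge3$. Our results are the following.

- Among regular equality-constrained problems (see Sect. 2), $\kappa$ can be at least a constant times $\sqrt n$ for $m=3$, and at least $c_mn^{1-1/(m-2)}$ for $m\ge4$. Three is the least number of constraints for which $\kappa$ is unbounded in this class, and the exponent tends to the largest possible value as $m$ grows. The bounds hold on open sets of data and carry over to ellipsoidal and cone constraints.
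- For simultaneously diagonalizable problems with three equality constraints, restoring any $n-1$ of the $n$ equalities relaxed in [9] may close an arbitrarily small fraction of the gap. With 32 equality constraints, the same holds for any prescribed number of arbitrary linear forms.

Conditions for a zero gap have been studied extensively; see [6, 15] and the references therein. We know of no published lower bound on $\kappa$ that grows with $n$ for fixed $m$. Our examples use many isolated optimal solutions, which is related to the known fact that an intersection of three quadrics can have many components [7].

Section 2 contains the definitions and three elementary lemmas. Section 3 gives a general construction and the bound for $m\ge4$. Section 4 treats two and three constraints, and Sect. 5 treats simultaneously diagonalizable problems.

## 2 Preliminary Results

Norms are Euclidean, $e_j$ denotes a coordinate vector, and $P^*$ is the positive polar of a closed convex cone $P\subseteq\mathbb R^m$. Consider the problem
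$$\mu:=\inf\{f(x): g(x)\in-P,\ x\in\mathbb R^n\},\tag{1}$$
where
$$f(x)=\tfrac12x^\top Ax+a^\top x+\alpha,\qquad g_i(x)=\tfrac12x^\top B_ix+b_i^\top x+\beta_i,\quad i=1,\dots,m.$$
Its feasible set $K$ is assumed nonempty. Let $L(\lambda,x):=f(x)+\lambda^\top g(x)$. For a matrix $H$ with $n$ columns, set
$$\nu(H,d):=\sup_{\lambda\in P^*}\ \inf_{Hx=d}L(\lambda,x),\qquad \nu_H:=\inf_{d\in H(\mathbb R^n)}\nu(H,d).$$
The standard dual value $\nu$ corresponds to $H=0$. We have $\nu\le\nu_H\le\mu$, and $\nu_H=\mu$ when $H$ is the identity. Define
$$\kappa:=\min\{\operatorname{rank}H:\nu_H=\mu\}.$$

We use two assumptions:

- **(R1)** $L(\lambda^0,\cdot)$ is strictly convex for some $\lambda^0\in P^*$;
- **(R2)** $\nabla g_1,\dots,\nabla g_m$ are linearly independent at every optimal solution.

Assumption (R1) implies that $\mu$ is attained. We call (1) *regular* if $P=\{0\}^m$ and both assumptions hold. Each optimal solution of a regular problem has a unique KKT multiplier.

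**Lemma 2.1** (Finsler [8]) *Let $A,B$ be real symmetric matrices such that $v^\top Av>0$ whenever $v\ne0$ and $v^\top Bv=0$. Then $A+\rho B$ is positive definite for some $\rho\in\mathbb R$. If $B$ is positive semidefinite, this holds for all large $\rho$.*

**Lemma 2.2** *If $Hv=0$ and $g(x+v)+g(x-v)=0$, then $\nu_H\le\frac12[f(x+v)+f(x-v)]$.*

*Proof* Both points $x\pm v$ have the same image under $H$. For every $\lambda$, the average of $L(\lambda,\cdot)$ over these points equals the average of $f$. □

The pair $(x,X)$ with $X=xx^\top+vv^\top$ is feasible for the Shor semidefinite relaxation and satisfies $H(X-xx^\top)H^\top=0$. Hence our lower bounds also apply to the Shor relaxation strengthened by these nonconvex equations.

**Lemma 2.3** *If (1) is regular, there is $R>0$ such that $f(x)+R\|g(x)\|\ge\mu$ for all $x\in\mathbb R^n$.*

*Proof* Otherwise there are points $x_j$ with $f(x_j)+j\|g(x_j)\|<\mu$. Then $L(\lambda^0,x_j)<\mu$ for large $j$, so a subsequence converges. Its limit is an optimal solution. By (R2), along this subsequence the distance from $x_j$ to $K$ is $O(\|g(x_j)\|)$. Thus $f(x_j)\ge\mu-O(\|g(x_j)\|)$, a contradiction. □

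## 3 The General Case

We begin with a second-order condition that $H$ must satisfy.

**Proposition 3.1** *Let (1) be regular and let $\nu_H=\mu$. If $\bar x$ is an optimal solution with multiplier $\bar\lambda$, then $\nabla_x^2L(\bar\lambda,\bar x)$ is positive semidefinite on $\operatorname{Ker}H$.*

*Proof* Let $Hv=0$ and $\zeta:=\frac12(v^\top B_iv)_{i=1}^m$. By (R2), for small $\varepsilon$ there is $x_\varepsilon=\bar x+O(\varepsilon^2)$ with $g(x_\varepsilon)=-\varepsilon^2\zeta$. The average of $g$ over the points $x_\varepsilon\pm\varepsilon v$ is zero. The average of $f$ therefore equals that of $L(\bar\lambda,\cdot)$, which is
$$\mu+\tfrac12\varepsilon^2v^\top\nabla_x^2L(\bar\lambda,\bar x)v+O(\varepsilon^4).\tag{2}$$
The assertion follows from Lemma 2.2. □

At a single optimal solution this condition can be met with $\operatorname{rank}H\le m$. However, one matrix $H$ must serve all optimal solutions. The next result realizes a prescribed family of quadratic forms inside the Hessians of a single problem.

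**Proposition 3.2** *Let $\theta^1,\dots,\theta^N\in\mathbb R^p$ be distinct and let $s_1,\dots,s_N\in\mathbb R$. Let $\Phi$ and $\Psi$ be quadratic forms on $(\mathbb R^r)^{p+1}$ and $\mathbb R^r$, respectively, and set*
$$\Phi_k(\xi):=\Phi(\xi,\theta^k_1\xi,\dots,\theta^k_p\xi)+s_k\Psi(\xi),\qquad k=1,\dots,N.\tag{3}$$
*Assume that:*

*(i) each $\Phi_k$ is positive definite on the kernel of a linear form $\ell_k$;*

*(ii) every subspace of $\mathbb R^r$ on which all the $\Phi_k$ are positive semidefinite has codimension at least $c>0$.*

*Then, for every $n\ge N+(p+1)(r+1)$, there is a regular problem with $n$ variables, $p+2$ strictly convex constraint functions and exactly $N$ optimal solutions, with the following property. Every subspace on which the Hessians of the Lagrangian at all optimal solutions are positive semidefinite has codimension at least $c/(p+1)$. In particular, $\kappa\ge c/(p+1)$.*

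*Proof* **Step 1: construction.** The variables are $x=(w,u,y,\sigma)$, where $w\in\mathbb R^N$, $u\in\mathbb R^p$ and $y=(y_0,\dots,y_p)\in(\mathbb R^r)^{p+1}$. The vector $\sigma$ contains the remaining variables, of which there is at least one. Define
$$\begin{aligned}
g_l&:=\sum_j\theta^j_lw_j^2+y_0^\top y_l-u_l,\qquad l=1,\dots,p,\\
g_{p+1}&:=\|w\|^2+\|y_0\|^2-1,\\
g_{p+2}&:=\Psi(y_0)+\sum_jw_j\ell_j(y_0)-\sigma_1.
\end{aligned}$$
The objective is $f:=\rho f_0+f_1$, where $\rho$ will be large and
$$\begin{aligned}
h&:=\Big(\sum_jw_j-1\Big)^2+2\Big\|\sum_jw_j\theta^j-u\Big\|^2+\|\sigma\|^2,\\
f_0&:=\sum_j\|\theta^j\|^2w_j^2+\sum_{l=1}^p\|y_l\|^2-\|u\|^2+h,\\
f_1&:=\Phi(y)+\sum_js_jw_j\big(\sigma_1-\ell_j(y_0)\big).
\end{aligned}$$
Direct expansion gives, for every $\theta\in\mathbb R^p$ and every $k$,
$$f_0-2\sum_{l=1}^p\theta_lg_l+\|\theta\|^2g_{p+1}
=\sum_j\|\theta^j-\theta\|^2w_j^2+\sum_{l=1}^p\|y_l-\theta_ly_0\|^2-\|u-\theta\|^2+h,\tag{4}$$
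$$f_1+s_kg_{p+2}=\Phi(y)+s_k\Psi(y_0)+\sigma_1\Big(\sum_js_jw_j-s_k\Big)-\sum_{j\ne k}(s_j-s_k)w_j\ell_j(y_0).\tag{5}$$
Taking $\theta=u$ in (4), we obtain
$$f_0=\sum_j\|\theta^j-u\|^2w_j^2+\sum_{l=1}^p\|y_l-u_ly_0\|^2+h\qquad\text{on }K.\tag{6}$$
Thus $f_0\ge0$ on $K$. At a zero of $f_0$ in $K$ we have $\sum_jw_j=1$, so some $w_k\neq0$. This forces $u=\theta^k$ and $w=e_k$, and then $y=0$ and $\sigma=0$. The zeros are therefore the feasible points $x^k:=(e_k,\theta^k,0,0)$.

**Step 2: the optimal solutions.** Let $x\in K$ be close to $x^k$ and put $\varepsilon:=\sqrt{f_0(x)}$. By (6), the quantities
$$w_j\ (j\ne k),\qquad w_k-1,\qquad u-\theta^k,\qquad\sigma,\qquad y_l-\theta^k_ly_0\ (l\ge1)$$
are all $O(\varepsilon)$. The equation $g_{p+1}=0$ gives $\|y_0\|^2=O(\varepsilon)$, and then $g_{p+2}=0$ gives $\ell_k(y_0)=O(\varepsilon)$. By (5),
$$f_1(x)=\Phi_k(y_0)+O(\varepsilon^2+\varepsilon\|y_0\|).$$
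By (i) and Lemma 2.1, $\Phi_k(y_0)\ge\eta\|y_0\|^2-O(\varepsilon^2)$ for some $\eta>0$. Hence $f_1\ge-Mf_0$ on a neighbourhood of $x^k$ in $K$, for some constant $M$.

The quadratic part of $f_0$ is positive definite on the subspace $\{w=0,\ y_0=0\}$. By Lemma 2.1, $f_0+\omega g_{p+1}$ is strictly convex for some $\omega>0$. On the part of $K$ outside the above neighbourhoods, $f_0$ is therefore at least a positive multiple of $1+\|x\|^2$. After increasing $M$, we have $f_1\ge-Mf_0$ on all of $K$.

Choose $\rho>M$ so large that $f+\rho\omega g_{p+1}$ is strictly convex. Then $\mu=0$, the optimal solutions are $x^1,\dots,x^N$, and (R1) holds. The derivatives with respect to $u$, $w_k$ and $\sigma_1$ show that (R2) holds at $x^k$.

**Step 3: the Hessians.** Multiply (4), taken at $\theta=\theta^k$, by $\rho$ and add (5). The left-hand side is a Lagrangian $L(\lambda^k,\cdot)$. The right-hand side is a quadratic form in $x-x^k$, so $\lambda^k$ is the multiplier at $x^k$. Moreover,
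$$\tfrac12v^\top\nabla_x^2L(\lambda^k,x^k)v=\Phi_k(\xi)\quad\text{for }v=\big(0,0,(\xi,\theta_1^k\xi,\dots,\theta_p^k\xi),0\big).\tag{7}$$
Suppose that all these Hessians are positive semidefinite on a subspace $U\subseteq\mathbb R^n$. Let $V$ consist of those $\xi\in\mathbb R^r$ such that, for each $l=0,\dots,p$, the vector with $\xi$ in the block $y_l$ and zeros elsewhere belongs to $U$. By (7), every $\Phi_k$ is positive semidefinite on $V$. Hence
$$c\le\operatorname{codim}V\le(p+1)\operatorname{codim}U.$$

**Step 4: strictly convex constraints.** Replace $g_{p+1}$ by $\tilde g:=g_{p+1}+\delta f$. For small $\delta>0$ this function is strictly convex, and the constraint gradients remain independent at each $x^k$.

Let $x$ be feasible for the new problem, with $f(x)\le0$. Then $\|g(x)\|=\delta|f(x)|$. If $R\delta<1$, Lemma 2.3 gives $f(x)=0$ and $g(x)=0$. Thus the optimal solutions are unchanged. Since
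$$L(\lambda^k,\cdot)=(1-\delta\lambda^k_{p+1})f+\lambda^k_{p+1}\tilde g+\sum_{i\ne p+1}\lambda_i^kg_i,$$
for small $\delta$ the Hessians of Step 3 are only multiplied by positive numbers.

Finally, add a large multiple of $\tilde g$ to each other constraint function. This makes them strictly convex and changes neither the feasible set nor the family of Lagrangians. The bound on $\kappa$ follows from Proposition 3.1. □

The lower bound survives when the ties between the optimal solutions are broken.

**Corollary 3.3** *The bound $\kappa\ge c/(p+1)$ holds for every equality-constrained problem whose coefficients are sufficiently close to those of the problem in Proposition 3.2.*

*Proof* By compactness of the Grassmannians, there is $\gamma>0$ such that every subspace of codimension less than $c/(p+1)$ contains a unit vector $v$ with $v^\top\nabla^2_xL(\lambda^k,x^k)v\le-\gamma$ for some $k$.

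Perturb the coefficients by at most $\varepsilon^4$. The construction leading to (2) applies to the perturbed constraints, with constants uniform in $v$. For the perturbed problem it gives
$$\nu_H\le\mu-\tfrac12\gamma\varepsilon^2+O(\varepsilon^4)\qquad\text{whenever }\operatorname{rank}H<c/(p+1),$$
where $\mu$ is the unperturbed optimal value. The perturbed feasible sets are uniformly bounded, so by Lemma 2.3 the perturbed optimal value is at least $\mu-O(\varepsilon^4)$. It suffices to fix $\varepsilon$ small. □

We next pass from equalities to cone constraints.

**Proposition 3.4** *Consider a regular problem with $m$ constraints, and let $P$ be a closed convex cone with $\dim P^*\ge m$. There is a problem with constraint cone $P$, the same variables and the same optimal value, which satisfies (R1) and for which no value $\nu_H$ is larger than before. If $P=\mathbb R^m_+$, the constraint functions can be left unchanged.*

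*Proof* Let $T:\mathbb R^m\to\operatorname{span}P^*$ be linear and injective, and equal to the identity if $P=\mathbb R^m_+$. Take $\hat\lambda$ in the relative interior of $P^*$. There is $\eta>0$ with $\hat\lambda^\top\zeta\ge\eta\|\zeta\|$ for all $\zeta\in P\cap\operatorname{span}P^*$. Consider
$$\inf\{f(x)-M\hat\lambda^\top Tg(x):Tg(x)\in-P\}.$$
On the feasible set, the objective is at least $f+M\eta\|Tg\|$. By Lemma 2.3, the optimal value is $\mu$ for large $M$. Every Lagrangian of this problem is a Lagrangian of the original one, so $\nu_H$ does not increase. Finally, choose $\lambda'\in\operatorname{span}P^*$ with $T^\top\lambda'=\lambda^0$. For large $M$, the vector $M\hat\lambda+\lambda'$ belongs to $P^*$ and verifies (R1). □

We can now prove the first lower bound.

**Theorem 3.5** *Let $m\ge4$, $p:=m-2$, and let $q\ge2$ be an integer. For every $n\ge(p+1)^2q^p$ there is a regular problem with $n$ variables and $m$ strictly convex constraint functions such that*
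$$\kappa\ge\frac{q^{p-1}}{4p(p+1)}.$$
*In particular, there is $c_m>0$ such that, for all large $n$, some such problem has $\kappa\ge c_mn^{1-1/(m-2)}$.*

*Proof* We apply Proposition 3.2 with $\Psi=0$, taking for the $\theta^k$ the $N=q^p$ points of $I:=\{1,\dots,q\}^p$. Let $r:=pN$, and write $\xi=(\xi_{l,i})$ with $1\le l\le p$ and $i\in I$. Note that $N+(p+1)(r+1)\le(p+1)^2N$. For $\theta\in I$, set
$$\Phi_\theta(\xi):=\sum_{i\in I}\left[\sum_{l=1}^p\big(1+(i_l-\theta_l)^2\big)\xi_{l,i}^2-\frac1{p-\frac14}\Big(\sum_{l=1}^p\xi_{l,i}\Big)^2\right].$$
This is a fixed quadratic form in $(\xi,\theta_1\xi,\dots,\theta_p\xi)$, as required in (3).

If $i\ne\theta$, then $\sum_l(1+(i_l-\theta_l)^2)^{-1}\le p-\frac12$. By the Cauchy–Schwarz inequality, the bracket with index $i$ is positive definite in its variables. Hence (i) holds with $\ell_\theta(\xi):=\sum_l\xi_{l,\theta}$.

To prove (ii), let $V$ have codimension $k<q^{p-1}/(4p)$. For $1\le l\le p$ and $1\le j\le q$, let $E_{l,j}$ be the span of the $q^{p-1}$ coordinate vectors $e_{l,i}$ with $i_l=j$. Let $\pi_{l,j}$ be the orthogonal projector onto $V\cap E_{l,j}$. Then
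$$\sum_{\theta:\,\theta_l=j}\|\pi_{l,j}e_{l,\theta}\|^2=\dim(V\cap E_{l,j})\ge q^{p-1}-k.$$
Summing over $l$ and $j$ and averaging over $I$, we find $\theta$ such that
$$t:=\sum_{l=1}^p\|\pi_{l,\theta_l}e_{l,\theta}\|^2\ge p\Big(1-\frac{k}{q^{p-1}}\Big)>p-\frac14.$$
The vector $\xi:=\sum_l\pi_{l,\theta_l}e_{l,\theta}$ belongs to $V$. It satisfies $\|\xi\|^2=\sum_l\xi_{l,\theta}=t$, and $(i_l-\theta_l)\xi_{l,i}=0$ for all $l,i$. Therefore
$$\Phi_\theta(\xi)\le t-\frac{t^2}{p-\frac14}<0.$$
Thus (ii) holds with $c=q^{p-1}/(4p)$. For the last assertion, take $q=\lfloor(n/(p+1)^2)^{1/p}\rfloor$. □

**Remark 3.6** Taking $q=2$ and $n=(p+1)^22^p$ gives problems with $O(\log n)$ constraints and $\kappa=\Omega(n/\log^4n)$.

## 4 The Cases with Two and Three Quadratic Constraints

We first consider two equality constraints, the setting of [9, Sect. 4]. The following observation combines Lemma 2.1 with the use of feasible chords, as in [9, Proposition 4.1]. We include it only to locate the threshold.

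**Proposition 4.1** *If (1) is regular and $m=2$, then $\kappa\le2$.*

*Proof* Translate an optimal solution to the origin and replace $f$ by $L(\bar\lambda,\cdot)-\mu$, where $\bar\lambda$ is its multiplier. Then $\mu=0$, $f(x)=\frac12x^\top Ax$ and $\beta_1=\beta_2=0$. Let $H$ have rows $b_1^\top,b_2^\top$, and fix $d$. After an invertible linear change of the two constraints, we may assume $d_2=0$.

Let $v\ne0$ satisfy $b_2^\top v=0$ and $v^\top B_2v=0$. We claim that $v^\top Av\ge0$. If $b_1^\top v=0$, this is the second-order necessary condition. If $v^\top B_1v=0$, it follows from (R1). Otherwise, a nonzero multiple of $v$ is feasible, and the claim follows from $\mu=0$.

Put $A^0:=A+\lambda^0_1B_1+\lambda^0_2B_2$. By Lemma 2.1, for each $\varepsilon>0$ there is $\rho$ such that $A+\varepsilon A^0+\rho B_2$ is positive definite on $b_2^\perp$. If $Hx=d$, then
$$(1+\varepsilon)f(x)+\varepsilon(\lambda^0)^\top g(x)+\rho g_2(x)=\tfrac12x^\top(A+\varepsilon A^0+\rho B_2)x+\varepsilon\lambda^0_1d_1\ge\varepsilon\lambda^0_1d_1.$$
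Dividing by $1+\varepsilon$ and letting $\varepsilon\to0$ gives $\nu(H,d)\ge0$. □

Three constraints correspond to $p=1$, where the construction of Theorem 3.5 gives no growing bound. We use instead the numbers $s_k$ in (3), placing the points $(\theta^k,s_k)$ on a curve of high degree.

**Theorem 4.2** *Let $q\ge1$ be an integer. For every $n\ge5q^2+2$ there is a regular problem with $n$ variables and three strictly convex constraint functions such that $\kappa\ge q/6$.*

*Proof* We apply Proposition 3.2 with $p=1$, $N=q^2$, $r=2q^2$ and $c=q/3$.

**Step 1: a family of semidefinite forms.** For $s>0$, set
$$\varphi(s):=\sum_{j=1}^q\frac1{s+j},\qquad z(s):=\Big(1,\varphi(s),\dots,\varphi(s)^{q-1},\frac1{s+1},\dots,\frac1{s+q}\Big)^\top\in\mathbb R^{2q}.$$
For $\eta=(\eta_0,\dots,\eta_{q-1},\eta'_1,\dots,\eta'_q)$, define
$$h_{\theta,s}(\eta):=\sum_{i=1}^{q-1}(\eta_i-\theta\eta_{i-1})^2+\theta\eta_0^2-2\eta_0\sum_{j=1}^q\eta'_j+\sum_{j=1}^q(s+j)(\eta'_j)^2.$$
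This is a fixed quadratic form in $(\eta,\theta\eta)$ plus $s$ times a fixed quadratic form in $\eta$. When $\theta=\varphi(s)$,
$$h_{\theta,s}(\eta)=\sum_{i=1}^{q-1}(\eta_i-\theta\eta_{i-1})^2+\sum_{j=1}^q(s+j)\Big(\eta'_j-\frac{\eta_0}{s+j}\Big)^2,$$
which is positive semidefinite with kernel $\mathbb Rz(s)$.

**Step 2: interpolation at $q^2$ points.** The functions
$$\frac{\varphi(s)^i}{s+j},\qquad 0\le i\le q-1,\quad1\le j\le q,\tag{8}$$
are linearly independent. Indeed, in a nontrivial linear combination, choose a term $(i,j)$ with $i$ maximal. It has a pole of order $i+1$ at $s=-j$, where every other term has a pole of order at most $i$.

Hence there are distinct $s_1,\dots,s_N>0$ at which the matrix of values of the functions (8) is nonsingular. Put $z^k:=z(s_k)$ and $\theta^k:=\varphi(s_k)$. The $\theta^k$ are distinct because $\varphi$ is strictly decreasing. Each function in (8) is a product of two coordinates of $z(s)$. Consequently, there are quadratic forms $Q_1,\dots,Q_N$ on $\mathbb R^{2q}$ with
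$$Q_k(z^k)=1,\qquad Q_l(z^k)=0\quad(l\ne k).$$

**Step 3: a dimension count.** The argument in this step is of the kind used for matrix rigidity [14]. Let $b$ be the largest integer with $3b<q$. Let $\mathcal A\subseteq(\mathbb R^q)^N$ be the set of all tuples
$$\Big(\sum_{j=1}^b\gamma_{kj}W_jz^k\Big)_{k=1}^N,\qquad W_j\in\mathbb R^{q\times2q},\quad\gamma_{kj}\in\mathbb R.$$
Their $q^3$ coordinates are polynomials in $3bq^2<q^3$ variables, and so are algebraically dependent. Thus $\mathcal A$ lies in the zero set of a nonzero polynomial and is not dense. Since $\mathcal A$ is a cone, there are $a^1,\dots,a^N\in\mathbb R^q$ such that
$$\max_k\|a^k-\tilde a^k\|>1\qquad\text{for all }(\tilde a^1,\dots,\tilde a^N)\in\mathcal A.\tag{9}$$

**Step 4: the forms $\Phi_k$.** Identify $\mathbb R^r$ with the space of $q\times2q$ matrices $Y$, with rows $Y_1,\dots,Y_q$. Set
$$\Phi_k(Y):=M\sum_{i=1}^qh_{\theta^k,s_k}(Y_i)+\|Ye_1\|^2-\sum_{l=1}^NQ_l(Y^\top a^l),\qquad\ell_k(Y):=(a^k)^\top Ye_1.$$
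These forms are of type (3). The first sum is positive semidefinite and vanishes exactly on the matrices $Y=\zeta(z^k)^\top$, $\zeta\in\mathbb R^q$. For such a matrix,
$$\Phi_k(Y)=\|\zeta\|^2-\big((a^k)^\top\zeta\big)^2,\qquad\ell_k(Y)=(a^k)^\top\zeta.\tag{10}$$
By Lemma 2.1, applied on $\operatorname{Ker}\ell_k$, assumption (i) holds for large $M$.

A subspace of codimension at most $b$ can be written as
$$V=\{Y:\operatorname{tr}(W_j^\top Y)=0,\ j=1,\dots,b\}.$$
Let $\zeta^k$ be the component of $a^k$ orthogonal to $\operatorname{span}\{W_1z^k,\dots,W_bz^k\}$. By (9), $\|\zeta^k\|>1$ for some $k$. The matrix $Y=\zeta^k(z^k)^\top$ belongs to $V$, and (10) gives
$$\Phi_k(Y)=\|\zeta^k\|^2-\|\zeta^k\|^4<0.$$
Since $b+1\ge q/3$, assumption (ii) holds. □

**Corollary 4.3** *Let $m\ge3$, and put $\alpha_3:=\frac12$ and $\alpha_m:=1-\frac1{m-2}$ for $m\ge4$. There is $c_m>0$ such that, for all large $n$, the inequality $\kappa\ge c_mn^{\alpha_m}$ holds:*

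*(a) on a nonempty open set of problems with $m$ quadratic equality constraints;*

*(b) for some quadratic problem over an intersection of $m$ ellipsoids with nonempty interior;*

*(c) for some problem satisfying (R1) with any prescribed closed convex cone $P$ such that $\dim P^*\ge m$.*

*Proof* Apply Corollary 3.3 and Proposition 3.4 to the problems constructed in Theorems 3.5 and 4.2. For (b), take $P=\mathbb R^m_+$. The constraint functions are strictly convex, and (R2) gives a point at which all of them are negative. □

## 5 Simultaneously Diagonalizable Quadratic Problems

The previous constructions do not impose simultaneous diagonalizability. We now assume that $A,B_1,\dots,B_m$ are diagonal and denote the variables by $y$. Replacing $\frac12y_j^2$ by $z_j$ turns $f$ and $g$ into affine functions $\hat f,\hat g$ of the blocks $\omega_j:=(y_j,z_j)$. Let $E:=\{(s,t)\in\mathbb R^2:\frac12s^2\le t\}$. For $J\subseteq\{1,\dots,n\}$, define
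$$\tau_J:=\inf\{\hat f(\omega):\hat g(\omega)\in-P,\ \omega\in E^n,\ \tfrac12y_j^2=z_j\text{ for }j\in J\}.\tag{11}$$
Then $\tau_R:=\tau_\emptyset$ is the value of the convex relaxation (28) of [9], and $J=\{1,\dots,n\}$ gives $\mu$.

The next proposition is close to the analysis of two constraints in [4, 11]. It again serves to locate the threshold.

**Proposition 5.1** *If $m=2$ and (R1) holds, then $\tau_{\{j\}}=\mu$ for some $j$.*

*Proof* By (R1), every infimum (11) is attained. Suppose that $\tau_J<\mu$, and choose an optimal point $\omega$ with the fewest blocks in $\operatorname{int}E$. It has such a block $\omega_i$, with $i\notin J$.

The $2\times2$ Jacobian of $\hat g$ with respect to $\omega_i$ is nonsingular. Otherwise we could move $\omega_i$ along a line on which $\hat g$ is constant. By optimality $\hat f$ would be constant too, and we would reach the boundary of $E$.

There is therefore a unique $\lambda$ such that, writing
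$$\hat f+\lambda^\top\hat g=\text{const}+\sum_lc_l^\top\omega_l,$$
we have $c_i=0$. After small changes of the other blocks, $\omega_i$ can be adjusted to give $\hat g$ any nearby value. Optimality thus implies $\lambda\in P^*$ and $\lambda^\top\hat g(\omega)=0$. It also implies that each $\omega_l$ locally minimizes $c_l^\top(\cdot)$ on $E$ or on its boundary. In both cases $\omega_l$ minimizes this function on $E$, since a local minimizer of a univariate polynomial of degree at most two is global. By weak duality,
$$\tau_J=\min_{E^n}(\hat f+\lambda^\top\hat g)=\tau_R.\tag{12}$$

If $\tau_R=\mu$, there is nothing to prove. Otherwise apply the above with $J=\emptyset$, obtaining $\omega$, $\lambda$ and an interior block $j$. Suppose that $\tau_{\{j\}}<\mu$, and apply it again with $J=\{j\}$, obtaining $\lambda'$ and an index $i\ne j$. By (12), $\omega$ also minimizes $\hat f+(\lambda')^\top\hat g$ on $E^n$. Since $\omega_j\in\operatorname{int}E$, this forces $\lambda'=\lambda$. Hence $S:=\{l:c_l=0\}$ contains $i$ and $j$. The blocks of $\omega$ outside $S$ lie on the boundary of $E$, and we keep them fixed.

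The function $(\lambda^0-\lambda)^\top\hat g$ has a positive coefficient at $z_l$ for every $l\in S$. After affine changes of the $y_l$, with the induced changes of the $z_l$, preserving $\hat g$ therefore amounts to preserving
$$\sum_{l\in S}z_l\qquad\text{and}\qquad\psi:=\sum_{l\in S}(\gamma_lz_l+\delta_ly_l)$$
for suitable $\gamma_l,\delta_l$.

Move all the slack $z_l-\frac12y_l^2$ to an index with largest $\gamma_l$. At that index replace $y_l$ by $\pm\sqrt{2z_l}$, with $\delta_ly_l\ge0$. This gives a point without slack at which $\sum_Sz_l$ is unchanged and $\psi$ is not smaller. Symmetrically, there is such a point at which $\psi$ is not larger. The points without slack and with the given value of $\sum_Sz_l$ form a sphere, which is connected because $|S|\ge2$. So one of them preserves $\psi$. It preserves $\hat g$, and also $\hat f$ because $c_l=0$ on $S$. Thus $\mu=\tau_R$, a contradiction. □

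With three constraints, all $n$ equalities may be needed.

**Theorem 5.2** *Let $n\ge3$ and $\varepsilon>0$. There is a problem with $n$ variables, diagonal Hessians and three equality constraints, satisfying (R1), such that $\tau_R=0<\mu$ and*
$$\tau_J\le\varepsilon\mu\qquad\text{for every }J\ne\{1,\dots,n\}.$$

*Proof* Let $N:=n-1$, $T>1$ and $t_i:=T^i$. In the variables $y_1,\dots,y_N,u$, consider
$$\min\Big\{\sum_i\frac{y_i^2}{t_i}\ :\ \sum_iy_i=0,\quad\sum_iy_i^2=u,\quad u^2=1+\sum_it_iy_i^2\Big\}.$$
Any nonzero $y$ with $\sum_iy_i=0$ can be scaled to give a feasible point. A combination of the last two constraint functions is strictly convex, so (R1) holds.

At a feasible point $u>0$. Put $p_i:=y_i^2/u$, so that $\sum_ip_i=1$ and $u\ge\sum_it_ip_i$. The largest $p_i$ is at least $1/N$. Since $\sum_iy_i=0$, the second largest is at least $1/N^3$. Hence the objective satisfies
$$u\sum_j\frac{p_j}{t_j}\ge\sum_{i,j}p_ip_j\frac{t_i}{t_j}\ge\frac T{N^4}.$$

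If only the equality for $u$ is relaxed, take $y=0$ and $u=0$, and give the variable replacing $u^2$ the value $1$. The objective is $0$. Since $\hat f\ge0$ on $E^n$, we get $\tau_R=0$.

If only the equality for $y_k$ is relaxed, take $y=0$ and $2z_k=u$, where $u>0$ solves $u^2=1+t_ku$. The objective is $u/t_k\le2$. Thus $\tau_J\le2$ for every proper subset $J$, and it suffices to take $T\ge2N^4/\varepsilon$. □

Theorem 5.2 concerns only the coordinate forms. With a larger but still fixed number of constraints, we can exclude arbitrary linear forms.

**Theorem 5.3** *There is an absolute constant $C$ with the following property. For every integer $k\ge2$ and every $\varepsilon\in(0,1)$, there is a problem with diagonal Hessians, 32 equality constraints and $n\le(k^k/\varepsilon)^C$ variables, satisfying (R1), such that $\mu>0$ and*
$$0\le\nu\le\nu_H\le\varepsilon\mu\qquad\text{whenever }\operatorname{rank}H\le k.$$
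*In particular, for fixed $\varepsilon$ these problems have $\kappa=\Omega(\log n/\log\log n)$.*

*Proof* All implicit constants in this proof are absolute.

**Step 1: points outside the image of a quadratic map.** Let $q\ge2$, $I:=\{1,\dots,q\}^5$ and $N:=q^5$. Let $\phi_1,\dots,\phi_{28}$ be the pairwise products, including squares, of the seven functions $1,i_1,\dots,i_5,\|i\|^2$ on $I$. Define $G:\mathbb R^I\to\mathbb R^{29}$ by
$$G(y):=\Big(\sum_i\phi_1(i)y_i^2,\ \dots,\ \sum_i\phi_{28}(i)y_i^2,\ \sum_iy_i\Big).$$
Let $\delta:=\eta/N$, where $\eta\in(0,1)$ is an absolute constant to be chosen. Let $Z$ be the set of points
$$\zeta=\tfrac12[G(e_b+v)+G(e_b-v)],\qquad v=e_a-e_b+r,\quad a\ne b\in I,\quad\|r\|^2\le\delta.\tag{13}$$
We claim that, for small $\eta$,
$$\|G(y)-\zeta\|>\delta\qquad\text{for all }y\in\mathbb R^I,\ \zeta\in Z.\tag{14}$$

The last coordinate of $\zeta$ is $1$. The others are $\sum_i\phi_l(i)t_i$, where
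$$t_a=(1+r_a)^2,\qquad t_b=1+(1-r_b)^2,\qquad t_i=r_i^2\quad(i\ne a,b).$$
Put $D_i:=\|i-a\|^2\|i-b\|^2\le25q^4$, and let $\sum'$ denote summation over $i\ne a,b$. At most $O(j^4)$ points of $\mathbb Z^5$ have maximum norm $j$, so
$${\sum}'\frac1{D_i}\le\frac12{\sum}'\big(\|i-a\|^{-4}+\|i-b\|^{-4}\big)=O(q).\tag{15}$$

Suppose that (14) fails at $y$. The functions $D_i$, $\|i-a\|^2$ and $\|i-b\|^2$ are combinations of the $\phi_l$ with coefficients $O(q^4)$. For each of these three functions $\phi$, it follows that
$$\sum_i\phi(i)(y_i^2-t_i)=O(\eta/q).\tag{16}$$
Since $\sum'D_it_i\le25\eta/q$, the first choice gives $\sum'D_iy_i^2=O(\eta/q)$. By (15) and the Cauchy–Schwarz inequality, $\sum'|y_i|=O(\sqrt\eta)$.

For $i\ne a,b$, both $\|i-a\|^2$ and $\|i-b\|^2$ are at most $D_i$. As $\|a-b\|\ge1$, the other two choices in (16) give $y_a^2=t_a+O(\eta)$ and $y_b^2=t_b+O(\eta)$. Therefore
$$\sum_iy_i=\pm1\pm\sqrt2+O(\sqrt\eta).$$
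The last coordinate of $G$ requires $\sum_iy_i=1+O(\eta)$. This is impossible for small $\eta$, which proves (14).

**Step 2: subspaces of small codimension.** Choose the least $q$ such that
$$N>2\big(1+2\sqrt{2k/\eta}\big)^k.$$
Then $q\le k^{O(k)}$. Let $V\subseteq\mathbb R^I$ have codimension at most $k$, and let $\pi$ be the orthogonal projector onto $V^\perp$. Since $\sum_i\|\pi e_i\|^2\le k$, at least $N/2$ indices satisfy $\|\pi e_i\|^2\le2k/N$.

If the corresponding vectors were pairwise more than $\sqrt\delta$ apart, comparison of volumes in $V^\perp$ would bound their number by $(1+2\sqrt{2k/\eta})^k$. Hence $\|\pi(e_a-e_b)\|^2\le\delta$ for some $a\ne b$. Taking $r:=-\pi(e_a-e_b)$, we see that $V$ contains a vector $v$ of the form in (13).

**Step 3: the problem.** The set $Z$ lies in a ball of radius $O(q^4)$ in $\mathbb R^{29}$. Choose $\zeta^1,\dots,\zeta^M\in Z$ such that every point of $Z$ is within $\sqrt\varepsilon\,\delta$ of one of them, with $M\le(q/\varepsilon)^{O(1)}$. In the variables $y\in\mathbb R^I$, $\sigma\in\mathbb R^{29}$, $w\in\mathbb R^M$ and $u\in\mathbb R$, minimize $\|\sigma\|^2$ subject to
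$$G(y)+\sigma=\sum_jw_j^2\zeta^j,\qquad\sum_jw_j^2=1,\qquad\sum_jjw_j^2=u,\qquad\sum_jj^2w_j^2=u^2.$$
There are 32 constraints, all Hessians are diagonal, and $n$ satisfies the stated bound. To verify (R1), add to the objective the constraint function containing $\|y\|^2$, the function $u^2-\sum_jj^2w_j^2$, and a large multiple of $\|w\|^2-1$.

The last three constraints give $\sum_j(j-u)^2w_j^2=0$, so $w=\pm e_j$ for some $j$. By (14), $\mu\ge\delta^2$. The multiplier $0$ gives $\nu\ge0$.

Let $\operatorname{rank}H\le k$. By Step 2 there are $v$ and $\zeta$ as in (13) with $(v,0,0,0)\in\operatorname{Ker}H$. Choose $j$ with $\|\zeta^j-\zeta\|\le\sqrt\varepsilon\,\delta$. The constraint functions average to zero over the two points
$$(y,\sigma,w,u)=(e_b\pm v,\ \zeta^j-\zeta,\ e_j,\ j).$$
Lemma 2.2 gives $\nu_H\le\varepsilon\delta^2\le\varepsilon\mu$. Thus $\kappa>k$, and the last assertion follows from $\log n=O(k\log k)$ for fixed $\varepsilon$. □

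## 6 Conclusions

For regular equality-constrained problems, the number of linear forms needed to close the duality gap is bounded independently of the dimension with two constraints, and is unbounded with three or more. It can be at least of order $\sqrt n$ with three constraints, and the exponent in our lower bound tends to one as $m$ grows. Simultaneous diagonalizability does not give a bound depending only on $m$.

These results concern linear forms chosen once for the whole problem. They do not exclude adaptive choices and are not computational hardness results. The bounds of Sects. 3 and 4 concern exact closure of the gap, while those of Sect. 5 also concern partial closure. We have not proved that our exponents are optimal for fixed $m\ge3$. We also leave open whether $\kappa$ can grow polynomially in $n$ for simultaneously diagonalizable problems with a fixed number of constraints.
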